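# Robust $k$-means and Trimmed $k$-means: How Far Apart Are They?

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust $k$-means charges a penalty for each outlier, while trimmed $k$-means fixes their number. The two are compared by tuning the penalty until the desired number of outliers appears. We ask whether this can be done, and which points are then discarded. For arbitrary data in $\mathbb R^p$ tuning can fail, and we determine the order of the failure: $\Theta(k^{1-1/p})$ additional centers are necessary and sufficient to close the duality gap between the two problems. For $n$ samples from any density, with $k\to\infty$ and $k=o(n)$, tuning reaches every trimming level up to $o(n)$ points and the procedures become equivalent. Finally, we identify their common limit. The probability of keeping a point is a universal function of the density at that point, measured relative to a threshold. At the threshold it jumps from zero to exactly the sphere packing density of $\mathbb R^p$.

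## 1 Introduction

Let $\mathcal X^n=\{x_1,\dots,x_n\}\subset\mathbb R^p$ be a dataset, with repetitions allowed. For a finite set $C$, write $d_C(x)=\min_{c\in C}\|x-c\|$, with $d_\emptyset=\infty$. A *clustering* is a pair $(C,I)$ of centers $C$ and inliers $I\subseteq\{1,\dots,n\}$.

Robust $k$-means [7, 9, 17] attaches an error vector to each sample and penalizes the nonzero errors. Take the $l_0$ penalty, whose proximal map is hard thresholding at $\lambda\ge0$. Eliminating the errors and dropping a factor $\frac12$ leaves

$$R_k(\lambda)=\min_{|C|\le k,\ I}R_\lambda(C,I),\qquad R_\lambda(C,I)=\sum_{i\in I}d_C(x_i)^2+\lambda^2(n-|I|).\tag{RKM}$$

Trimmed $k$-means [5] prescribes the number $r$ of inliers:

$$V_k(r)=\min_{|C|\le k,\ |I|=r}\ \sum_{i\in I}d_C(x_i)^2.\tag{TKM}$$

Georgogiannis [9] compares the two by searching over $\lambda$ until robust $k$-means reports a given number of outliers. He regards the problems as fundamentally different, yet his experiments hardly tell them apart. The protocol presupposes that a suitable $\lambda$ exists. Call the level $r$ *reachable* if, for some $\lambda$, a solution of (RKM) has $r$ inliers. Our question is which levels are reachable, and what the two procedures have in common there.

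One direction is standard. We have

$$R_k(\lambda)=\min_r\{V_k(r)+\lambda^2(n-r)\},\tag{1}$$

so each solution of (RKM) solves (TKM) at its own level. This link is used in algorithms for clustering with outliers [4, 11]. The converse fails. With $k=1$, $m$ points at $0$ and $m$ points at $1$, the function $V_1(r)=m(r-m)/r$ is strictly concave on $[m,2m]$, and no level strictly between $m$ and $2m$ is reachable.

**Arbitrary datasets:** Clustering with outliers is often relaxed by allowing additional centers. Known algorithms use one additional center and lose a constant factor in cost [13] or, in fixed dimension, use $\varepsilon k$ additional centers and lose a factor $1+\varepsilon$ [8]. Our question is structural and allows no loss in cost or in the number of outliers. In Section 3, we show that the gap between (RKM) and (TKM) is worth $\Theta(k^{1-1/p})$ centers.

**Samples from a density:** In Section 4, we show that the unreachable intervals have length $o(n)$ whenever $k\to\infty$ and $k=o(n)$. No smoothness or moment condition is needed. We also obtain the analogue for (TKM) of Zador's formula for the $k$-means error [10, 18].

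**Location of the outliers:** One might expect many centers to cover a level set of the density and leave its complement as outliers. In Section 5, we show that this happens on the line, and fails in higher dimensions because balls do not tile space.

## 2 Preliminaries and two technical tools

Throughout, $p$ is fixed, and all proofs are deferred to the appendix. We write $\omega$ for the volume of the unit ball and $\Delta_p$ for the sphere packing density, i.e., the limiting largest fraction of a growing cube that non-overlapping unit balls can fill. We also set

$$\kappa:=\int(1-\|x\|^2)_+\,dx=\frac{2\omega}{p+2}.$$

The first tool realizes an average of two clusterings by a single clustering. Inliers are described by *weights*, which are Borel functions $w:\mathbb R^p\to[0,1]$.

**Lemma 1** (interpolation). *There is a constant $K_p$ with the following property. Let $\nu$ be a finite measure on $\mathbb R^p$ and $\theta\in[0,1]$. For $j=0,1$, let $C_j$ be a nonempty finite set and $w_j$ a weight with $\int w_jd_{C_j}^2\,d\nu<\infty$. Then there are a set $C$ and a weight $w$ such that*

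$$\begin{aligned}
|C|&\le(1-\theta)|C_0|+\theta|C_1|+K_p(|C_0|+|C_1|)^{1-1/p},\\
\int w\,d\nu&=(1-\theta)\int w_0\,d\nu+\theta\int w_1\,d\nu,\\
\int w\,d_C^2\,d\nu&\le(1-\theta)\int w_0\,d_{C_0}^2\,d\nu+\theta\int w_1\,d_{C_1}^2\,d\nu.
\end{aligned}$$

The proof combines the Voronoi separators of Bhattiprolu and Har-Peled [2] with rounding in the manner of Beck and Fiala [1]. Exchanging pieces of two solutions is familiar from the analysis of local search [2, 8].

The second tool describes (RKM) on uniform data when each center has a price $u$. For $b,u>0$, let

$$W_L(b,u)=\sup_C\Big\{\int_{[0,L]^p}(b-d_C^2)_+\,dx-u|C|\Big\},\qquad G(b,u)=\lim_{L\to\infty}\frac{W_L(b,u)}{L^p},\tag{2}$$

and abbreviate $G(u)=G(1,u)$.

**Lemma 2.** *The limit in (2) exists. It is jointly convex, is non-decreasing and $1$-Lipschitz in $b$, and satisfies*

$$G(b,u)=b\,G(ub^{-1-p/2}).\tag{3}$$

*The function $G(u)$ is non-increasing, $G(0+)=1$, and $G(u)=0$ for $u\ge\kappa$.*

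## 3 On the worst-case gap between robust and trimmed $k$-means

**Definition 1** (gap measured in centers). *Let $s_p(k)$ be the least integer $s\ge0$ such that, for every dataset in $\mathbb R^p$ and every level $r$, some $\lambda\ge0$ satisfies*

$$V_{k+s}(r)+\lambda^2(n-r)\le R_k(\lambda).\tag{4}$$

For $s=0$, inequality (4) says that $r$ is reachable. In general, it says that $s$ more centers let us impose exactly $r$ inliers and still match the optimal risk of (RKM). Taking the union of two sets of centers gives $s_p(k)\le k$. The true order is smaller.

**Theorem 1** (Size of the gap). *For every $p\ge1$ there are constants $a_p,A_p>0$ such that, for all $k\ge1$,*

$$a_p\,k^{1-1/p}\le s_p(k)\le A_p\,k^{1-1/p}.$$

The upper bound follows from Lemma 1. For the lower bound, we build a dataset on a grid whose two optimal clusterings are the two colors of a checkerboard. They have different numbers of outliers. A good clustering with an intermediate number must use both colors, and it pays for the interface between them. This dataset has $O(k)$ points and $2k-1$ consecutive unreachable levels. Thus a large $k$ does not by itself make tuning work.

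## 4 On the equivalence of the two procedures for many centers

Let $x_1,x_2,\dots$ be independent samples from a probability measure $\mu$ with density $f$. From now on,

$$k=k_n\to\infty,\qquad k/n\to0.\tag{5}$$

The relevant parameter is $z=k\lambda^p$. For $\zeta,z>0$, define

$$H(\zeta)=\int f\,G(\zeta/f)\,dx,\qquad \gamma(z)=\inf_{\zeta>0}\{\zeta z+H(\zeta)\},\tag{6}$$

where the integrand is zero when $f=0$. We will see that $R_k(\lambda)/(n\lambda^2)\to1-\gamma(z)$.

The closest earlier result is due to Bourne, Schmitzer and Wirth [3], who study unbalanced quantization of a measure in the plane. Using the optimality of the triangular lattice, they find the limiting cost and density of centers for a related class of losses, and they show that whole regions may receive no centers. Formula (6) is a counterpart of theirs that holds in every dimension.

A formula for the cost does not settle our question, since a corner of $\gamma$ would make the number of outliers jump. One could expect corners where the optimal arrangement of centers changes, and these arrangements are unknown in general. The next proposition excludes corners without identifying the arrangements.

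**Proposition 1.** *The function $\gamma$ is concave and continuously differentiable, with $0<\gamma<1$ and $\gamma'>0$. The function*

$$\psi(z):=\gamma(z)+\tfrac p2\,z\gamma'(z)$$

*is continuous and non-decreasing, with $\psi(0+)=0$ and $\psi(\infty)=1$. Moreover, $\psi(z)/z$ is non-increasing.*

The reason is that the risk is asymptotically convex in $k$ by Lemma 1, and concave in $\lambda^2$ by (1). Scaling ties the two variables together, so no corner can point in either direction. The continuity of the pressure in statistical mechanics is an analogous phenomenon [14].

**Definition 2.** *A sequence of clusterings $(C_n,I_n)$ with $|C_n|\le k$ is $z$-optimal if $R_\lambda(C_n,I_n)/R_k(\lambda)\to1$ for $\lambda=(z/k)^{1/p}$.*

**Theorem 2** (Equivalence of (RKM) and (TKM)). *For every density $f$, under (5), the following hold almost surely.*

1. *Uniformly over $\lambda>0$ and over all solutions $(C,I)$ of (RKM),*
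$$|I|/n-\psi(k\lambda^p)\to0.$$
*In particular, every level is within $o(n)$ of a reachable one.*

2. *Let $r_n/n\to a\in(0,1)$, and let $z$ be the largest root of $\psi(z)=a$. Every sequence of solutions of (TKM) at the levels $r_n$ is $z$-optimal, and*
$$k^{2/p}\,\frac{V_k(r_n)}n\to\frac p2\,z^{1+2/p}\gamma'(z).\tag{7}$$

Proposition 1 gives $\psi((1+\delta)z)\le\psi(z)+\delta$. Hence a geometric grid of values of $\lambda$ with ratio $(1+\delta)^{1/p}$ comes within $(\delta+o(1))n$ of every level, whatever the density.

**Remark 1.** The proximal maps of [9, Section 3.3] have Moreau envelopes $g(\min\{d,\lambda\})$, where $g(d)=\int_0^d(v-h(v))\,dv$ and the integrand is non-decreasing. Suppose that $h'(0)$ exists and is less than $1$, as in the experiments of [9]. Then $g$ is strictly increasing and

$$\sup_{0\le d\le\lambda}|g(d)/g(\lambda)-d^2/\lambda^2|\to0\quad\text{as }\lambda\to0.$$

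Therefore the minimizers of $\sum_{i\in I}g(d_C(x_i))+g(\lambda)(n-|I|)$ are $z$-optimal when $k\lambda^p=z$. The proof of Theorem 2(1), and Theorem 3 below, apply to them unchanged.

## 5 Relating the outliers to sphere packings

Let $G'$ be the right derivative of $G$. For $y>0$, define

$$\sigma_p(y)=-\omega\,G'(\kappa/y),\qquad \rho_p(y)=G(\kappa/y)+\sigma_p(y)/y,$$

and set $\sigma_p(0)=\rho_p(0)=0$. These functions depend only on the dimension.

**Proposition 2.** *The functions $\rho_p$ and $\sigma_p$ are non-decreasing and vanish on $[0,1]$. Furthermore,*

$$\rho_p(1+)=\sigma_p(1+)=\Delta_p,\qquad \rho_p(y)=1\ \text{ for }y\ge2^{p+1}.$$

**Theorem 3** (Limit of the inliers and the centers). *Assume (5), and that $\{f=s\}$ has volume zero for every $s>0$. Fix $z>0$ and a Borel set $A$, and put $t=\gamma'(z)/\kappa$. Almost surely, every $z$-optimal sequence satisfies*

$$\frac1n\big|\{i\in I_n:x_i\in A\}\big|\to\int_A\rho_p(f/t)\,f\,dx,$$

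*and $\frac1k\sum_{c\in C_n}\delta_c$ converges weakly to the probability measure with density $\sigma_p(f/t)/(\omega z)$.*

By Theorem 2, this describes both (RKM) and (TKM). Asymptotically, they discard everything where $f<t$ and nothing where $f\ge2^{p+1}t$. Just above the level $t$, they discard a fraction $1-\Delta_p$ of the points. This fraction is about $9\%$ for $p=2$, $26\%$ for $p=3$ [12], and $75\%$ for $p=8$ [16].

**Corollary 1.** *In the setting of Theorem 3, if $p=1$, then almost surely $I_n$ differs from $\{i:f(x_i)>t\}$ in $o(n)$ indices. If $p\ge2$ and $f$ is continuous, there is $c>0$ such that, for every Borel set $S$, almost surely $I_n$ differs from $\{i:x_i\in S\}$ in at least $cn$ indices for all large $n$.*

The packing density can also be read off from the optimal cost alone.

**Corollary 2.** *Let $\mu$ be uniform on a set of volume one, and let $a\in(0,1)$. The limit in (7) equals $\frac p{p+2}\,\omega^{-2/p}a^{1+2/p}$ if $a\le\Delta_p$, and is strictly larger if $a>\Delta_p$.*

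## 6 Conclusions

Robust and trimmed $k$-means are separated by $\Theta(k^{1-1/p})$ centers in the worst case. On samples from a density they become equivalent as the number of centers grows. For $p\ge2$, their outliers include points of low density as well as points that fall between neighboring clusters.

These results concern optimal or nearly optimal clusterings in fixed dimension, and do not cover arbitrary fixed points of coordinate descent. We have not obtained a rate in Theorem 2 or a closed form for $\rho_p$ in general.

## References

[1] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Appl. Math.*, 3, 1981.

[2] V. Bhattiprolu and S. Har-Peled. Separating a Voronoi diagram via local search. arXiv:1401.0174.

[3] D. P. Bourne, B. Schmitzer, and B. Wirth. Semi-discrete unbalanced optimal transport and quantization. arXiv:1808.01962.

[4] M. Charikar, S. Khuller, D. M. Mount, and G. Narasimhan. Algorithms for facility location problems with outliers. *SODA*, 2001.

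[5] J. A. Cuesta-Albertos, A. Gordaliza, and C. Matrán. Trimmed $k$-means: an attempt to robustify quantizers. *Ann. Statist.*, 25, 1997.

[6] L. Devroye and L. Györfi. *Nonparametric Density Estimation: The $L_1$ View*. Wiley, 1985.

[7] P. A. Forero, V. Kekatos, and G. B. Giannakis. Robust clustering using outlier-sparsity regularization. *IEEE Trans. Signal Process.*, 60, 2012.

[8] Z. Friggstad, K. Khodamoradi, M. Rezapour, and M. R. Salavatipour. Approximation schemes for clustering with outliers. *SODA*, 2018.

[9] A. Georgogiannis. Robust $k$-means: a theoretical revisit. *NIPS*, 2016.

[10] S. Graf and H. Luschgy. *Foundations of Quantization for Probability Distributions*. Springer, 2000.

[11] C. Grunau and V. Rozhoň. Adapting $k$-means algorithms for outliers. arXiv:2007.01118.

[12] T. C. Hales. A proof of the Kepler conjecture. *Ann. of Math.*, 162, 2005.

[13] R. Krishnaswamy, S. Li, and S. Sandeep. Constant approximation for $k$-median and $k$-means with outliers via iterative rounding. *STOC*, 2018.

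[14] D. Ruelle. *Statistical Mechanics: Rigorous Results*. Benjamin, 1969.

[15] W. Stromquist and D. R. Woodall. Sets on which several measures agree. *J. Math. Anal. Appl.*, 108, 1985.

[16] M. Viazovska. The sphere packing problem in dimension 8. *Ann. of Math.*, 185, 2017.

[17] D. M. Witten. Penalized unsupervised learning with outliers. *Stat. Interface*, 6, 2013.

[18] P. L. Zador. Asymptotic quantization error of continuous signals and the quantization dimension. *IEEE Trans. Inform. Theory*, 28, 1982.

# A Appendix

In A.1–A.3, implicit constants depend only on $p$.

## A.1 Proof of Lemma 1

We need the following version of the separator theorem of [2]. Its proof follows theirs. Put $m_0=2\cdot9^p$ and $\beta=1-1/m_0$.

**Lemma 3.** *Any set $P\subset\mathbb R^p$ of $m>m_0$ points can be split into two parts of at most $\beta m$ points each, so that some set $Z$ of $O(m^{1-1/p})$ points meets every closed ball that meets both parts.*

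*Proof.* Let $B(o,\varrho)$ be a smallest closed ball containing at least $\lceil m/m_0\rceil\ge2$ points of $P$. The ball $B(o,2\varrho)$ is covered by $9^p$ balls of radius $\varrho/2$. Each contains fewer than $m/m_0$ points, so $B(o,2\varrho)$ contains at most $m/2$.

Put $\ell=\varrho m^{-1/p}$. Averaging over radii in $[\varrho,2\varrho]$, we find a sphere $\Sigma$ centered at $o$ with at most $2m^{1-1/p}$ points of $P$ within distance $\ell$ of it. Split $P$ into the points outside $\Sigma$ and the rest. Both parts have the required size. Let $Z$ consist of the points of $P$ within $\ell$ of $\Sigma$, together with an $\ell$-net of $\Sigma$ of size $O((\varrho/\ell)^{p-1})$.

Suppose that $B(x,R)$ contains a point from each part, neither of which is in $Z$. Then $R>\ell$, and $B(x,R-\ell)$ has points on both sides of $\Sigma$. It therefore contains some $y\in\Sigma$. The ball $B(y,\ell)\subseteq B(x,R)$ contains a point of the net. $\square$

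*Proof of Lemma 1.* Let $P=C_0\cup C_1$ and $m=|P|$. Let $\pi(x)$ be the point of $P$ nearest to $x$, with ties broken in a fixed order. For $y\in P$, define

$$v(y)=\Big(\mathbb 1_{C_1}(y)-\mathbb 1_{C_0}(y),\ \int_{\pi=y}(w_1-w_0)\,d\nu,\ \int_{\pi=y}(w_1d_{C_1}^2-w_0d_{C_0}^2)\,d\nu\Big)\in\mathbb R^3.$$

We construct $\tau:P\to[0,1]$ and a set $Z$ of size $O(m^{1-1/p})$ such that

- (a) $\sum_y\tau(y)v(y)=\theta\sum_yv(y)$;
- (b) $\tau(y)\in\{0,1\}$ for $y\notin Z$;
- (c) every closed ball containing two points of $P$ with different values of $\tau$ meets $Z$.

**1. Construction for $p\ge2$.** We maintain a partition of $P$ into pieces on which $\tau$ is constant. A piece is *active* if its value lies in $(0,1)$. Start with the single piece $P$, with $\tau=\theta$ and $Z=\emptyset$.

In each round, split every active piece with more than $m_0$ points by Lemma 3, and add the separators to $Z$. If more than three pieces $Q$ are now active, their vectors $\sum_{y\in Q}v(y)$ are linearly dependent. Move their values along a dependence until one reaches $0$ or $1$, which preserves (a). Repeat until at most three pieces are active.

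After $j$ rounds, each active piece has at most $\max\{m_0,\beta^jm\}$ points. When all active pieces have at most $m_0$ points, add those points to $Z$ and stop. Then (b) holds, and

$$|Z|\le3m_0+\sum_{j\ge0}O\big((\beta^jm)^{1-1/p}\big)=O(m^{1-1/p}).$$

Two points with different values were separated by some split, which gives (c).

**2. Construction for $p=1$.** We use the theorem of Stromquist and Woodall [15]: for $N$ non-atomic probability measures on an interval and $\theta\in[0,1]$, some union $U$ of at most $N$ intervals has measure $\theta$ under each of them.

Order $P$ as $y_1<\dots<y_m$, and spread $v(y_i)$ uniformly over $[i-1,i]$. Apply the theorem to the nonzero positive and negative parts of the three coordinates, after normalization, so that $N\le6$. Let $\tau(y_i)$ be the length of $U\cap[i-1,i]$. Put $y_i$ in $Z$ when $[i-1,i]$ contains an endpoint of $U$. Then $|Z|\le24$, and (a)–(c) hold.

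**3. The clustering.** Set

$$C=Z\cup\{y\in C_0:\tau(y)=0\}\cup\{y\in C_1:\tau(y)=1\},\qquad w=(1-\bar\tau)w_0+\bar\tau w_1,$$

where $\bar\tau=\tau\circ\pi$. We have $|C\setminus Z|\le\sum_{C_0}(1-\tau)+\sum_{C_1}\tau$. Hence the first two coordinates of (a) give the first two assertions.

Suppose that $\bar\tau(x)>0$, and let $y\in C_1$ be nearest to $x$. The ball $B(x,\|x-y\|)$ contains $y$ and $\pi(x)$. If $\tau(y)\ne\bar\tau(x)$, it meets $Z$ by (c). Otherwise $\tau(y)>0$, and $y\in C$ by (b). In both cases $d_C(x)\le d_{C_1}(x)$. Similarly, $d_C(x)\le d_{C_0}(x)$ when $\bar\tau(x)<1$. Thus

$$w\,d_C^2\le(1-\bar\tau)w_0d_{C_0}^2+\bar\tau w_1d_{C_1}^2.$$

Integrating and using the third coordinate of (a) finishes the proof. $\square$

## A.2 Proof of Lemma 2

*Proof.* We have $0\le W_L\le bL^p$. Placing translates of one configuration side by side gives $W_{L'}\ge\lfloor L'/L\rfloor^pW_L$. Hence $W_L/L^p$ converges to its supremum.

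Convexity, monotonicity and the Lipschitz bound hold for each fixed $C$, and they pass to suprema and limits. The substitution $x=\sqrt b\,x'$ gives (3). A cubic grid of spacing $\delta$ gives $G(u)\ge1-p\delta^2-u\delta^{-p}$, so $G(0+)=1$. Finally, $\int(1-d_C^2)_+\le\kappa|C|$, so $G(u)=0$ for $u\ge\kappa$. $\square$

## A.3 Proof of Theorem 1

*Proof.* Let $\bar V_k$ be the lower convex envelope of $V_k$ on $[0,n]$. It is non-decreasing, so (1) gives

$$\max_{\lambda\ge0}\{R_k(\lambda)-\lambda^2(n-r)\}=\bar V_k(r).$$

Thus (4) holds for some $\lambda$ if and only if $V_{k+s}(r)\le\bar V_k(r)$.

**1. Upper bound.** Write $r=(1-\theta)r_0+\theta r_1$ with $\bar V_k(r)=(1-\theta)V_k(r_0)+\theta V_k(r_1)$. Apply Lemma 1 with $\nu=\sum_i\delta_{x_i}$ to solutions of (TKM) at these two levels, taking $w_j(x)$ to be the fraction of the copies of $x$ that are inliers. We obtain at most $k+K_p(2k)^{1-1/p}$ centers and a weight of total mass $r$ whose cost is at most $\bar V_k(r)$. The $r$ samples nearest to these centers cost no more.

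**2. A dataset for the lower bound.** Let $L$ be even and $k=L^p/2$. Consider the grid graph on $\{2,4,\dots,2L\}^p$. It is bipartite, with $k$ black and $k$ white vertices. Let $M$ be a large even integer depending only on $p$.

Place one sample, called a *link*, at the midpoint of each of the $E$ edges. At each vertex $v$, place $M_v$ samples called *anchors*, half at $v+\alpha_ve_1$ and half at $v-\alpha_ve_1$. Here $M_v=M$ for black vertices and $M_v=M+2$ for white ones. Let $T_v$ consist of the anchors of $v$ and its $D_v$ incident links.

Put $y_x=3/2$ for anchors and $y_x=5/4$ for links. For a nonempty set $T$ of samples, define

$$S(T)=\max_c\sum_{x\in T}(y_x-\|x-c\|^2).$$

If $\xi_v$ is the sum of $x-v$ over the links of $v$, then

$$S(T_v)=\tfrac32M_v-M_v\alpha_v^2+\tfrac14D_v+\frac{\|\xi_v\|^2}{M_v+D_v}.$$

Choose $\alpha_v\ge0$ so that $S(T_v)=S^*:=3M/2$. Then $\alpha_v=O(M^{-1/2})$, and we may assume $\alpha_v\le1/10$.

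**3. All other clusters are worse.** Call $T$ *irregular* if it is none of the sets $T_v$. We claim that, for some $\varepsilon=\varepsilon(p)\in(0,1/4)$,

$$S(T)\le S^*-\varepsilon|T|\quad\text{for every irregular }T.\tag{8}$$

Let $c$ attain $S(T)$, and put $F=\sum_x(y_x-\|x-c\|^2)_+$, where the sum is over all samples.

Suppose first that $\|c-v\|\le1/10$ for a vertex $v$. The term $y_x-\|x-c\|^2$ is at least $5/4-1.1^2=1/25$ for $x\in T_v$. For all other $x$, it is at most $3/2-1.8^2<-1$. Hence $F\le S^*$ and $S(T)\le S^*-1/25$.

Suppose next that no such vertex exists. Two vertices within $\sqrt{3/2}$ of $c$ must be adjacent, so there are at most two such vertices. If there are two, their squared distances from $c$ sum to at least $2$. In all cases, $\sum_v(3/2-\|c-v\|^2)_+\le1.49$. Only $O(1)$ vertices and links contribute to $F$, and each summand is Lipschitz in $x$. For $M$ large enough, it follows that

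$$S(T)\le F\le1.49(M+2)+O(\sqrt M)\le S^*-1/25.$$

Fix such an $M$. At most $N=N(p)$ samples lie within distance $2$ of any point, and samples farther than $2$ from $c$ contribute less than $-2$. Thus $S(T)\le F-2(|T|-N)\le S^*-|T|$ when $|T|\ge2N$. This proves (8) with $\varepsilon=1/(50N)$.

**4. The optimal clusterings.** Take $\lambda^2=3/2$. Given $(C,I)$, partition the inliers into clusters according to their nearest center. Let $D$ be the number of links that are outliers, plus the number of samples in irregular clusters. By (8),

$$R_\lambda(C,I)\ge\tfrac32n-\tfrac14E-|C|S^*+\varepsilon D.\tag{9}$$

The $k$ sets $T_v$ of either color contain every link exactly once, and they attain (9) with $D=0$. Hence both colors solve (RKM), with $r_0=E+kM$ and $r_1=E+k(M+2)$ inliers respectively.

Let $r=(r_0+r_1)/2$, and suppose that $V_{k+s}(r)\le\bar V_k(r)$. Since $\bar V_k(r)\le\frac12(V_k(r_0)+V_k(r_1))$, there is a clustering with at most $k+s$ centers, $r$ inliers, and risk at most $R_k(\lambda)$. For this clustering, (9) gives

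$$D\le sS^*/\varepsilon.\tag{10}$$

**5. The interface.** Let $U$ be the set of vertices $v$ for which $T_v$ is one of its clusters. No two vertices of $U$ are adjacent, since they would share a link. Let $Y$ consist of the black vertices in $U$ and the white vertices outside $U$. An edge with exactly one end in $Y$ has neither end in $U$, so its link is counted by $D$.

Join each ordered pair of vertices by the path that corrects the coordinates in order. Each edge lies on at most $L^{p+1}$ of these paths. Hence $|Y|(L^p-|Y|)\le L^{p+1}D$, and $Y$ or its complement has at most $2LD$ vertices. Equivalently, $U$ differs from one color class in at most $2LD$ vertices. For the corresponding $j\in\{0,1\}$,

$$k=|r-r_j|\le2LD(M+2+2p)+D.$$

Together with (10), this gives $s=\Omega(k/L)=\Omega(k^{1-1/p})$.

**6. Other values of $k$.** The example in the introduction gives $s_p(1)\ge1$. It therefore suffices to show that $s_p$ is non-decreasing.

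Suppose that $V_{k+s}(r)>\bar V_k(r)$ for some dataset. Add $n+1$ copies of a distant point, and consider the level $r+n+1$. The new envelope with $k+1$ centers is at most $\bar V_k(r)$ at this level. Every set of $r+n+1$ inliers contains a new sample and at least $r$ old ones. If the new point is far enough away, a center serving samples of both kinds costs more than $V_{k+s}(r)$. Otherwise, at most $k+s$ of the $k+1+s$ centers serve old samples. In either case the cost is at least $V_{k+s}(r)$, so $s$ also fails for $k+1$. $\square$

## A.4 Proof of Proposition 1

The first lemma uses the decomposition into cubes familiar from proofs of Zador's theorem [10]. Dyadic cubes are taken half-open.

**Lemma 4.** *Let $A$ be a Borel set, $B$ a dyadic cube, $\zeta>0$, and $|\varepsilon|,|\eta|\le\frac12$. Put $b=1+\varepsilon\mathbb 1_A$ and $u=\zeta(1+\eta\mathbb 1_B)$. As $\lambda\to0$,*

$$\sup_C\Big\{\int(b-d_C^2/\lambda^2)_+\,f\,dx-\lambda^p\sum_{c\in C}u(c)\Big\}\to\int f\,G(b,u/f)\,dx.$$

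*Proof.* Suppose first that $f,b,u$ are constant on the cubes of a dyadic grid of side $h$, and that $f$ is positive on only finitely many cubes $Q_j$. We do not require $\int f=1$ here. We compare the supremum with

$$\sum_jf_j\,\lambda^p\,W_{h/\lambda}(b_j,u_j/f_j),\tag{11}$$

which has the stated limit.

Combining nearly optimal configurations in the interiors of the cubes shows that the supremum is at least (11). Conversely, the points within $2\lambda$ of the cube boundaries contribute $O(\lambda)$. Every other point of $Q_j$ is affected only by centers in $Q_j$. So the supremum exceeds (11) by at most $O(\lambda)$.

In general, replacing $(f,b)$ by another pair $(\tilde f,\tilde b)$ of the same form changes either side by at most $2\|f-\tilde f\|_1+\int f|b-\tilde b|$. For the right side, this holds because $a\mapsto aG(b,u/a)$ is $b$-Lipschitz on $[0,\infty)$ by (2), and $G$ is $1$-Lipschitz in $b$. Approximating $f$ by step functions, and $A$ by finite unions of dyadic cubes, completes the proof. $\square$

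Put $\Gamma_\lambda(j)=\sup_{|C|\le j}\int(1-d_C^2/\lambda^2)_+\,d\mu$.

**Lemma 5.** *If $\lambda\to0$ and $k\lambda^p\to z>0$, then $\Gamma_\lambda(k)\to\gamma(z)$. Moreover, $H(\zeta)=\sup_{z>0}\{\gamma(z)-\zeta z\}$.*

*Proof.* The functions $z\mapsto\Gamma_\lambda(\lfloor z/\lambda^p\rfloor)$ are non-decreasing with values in $[0,1]$. By Helly's selection theorem, any sequence $\lambda\to0$ has a subsequence along which they converge pointwise to some $\tilde\gamma$.

Keeping the centers whose cells contribute most shows that $\Gamma_\lambda(j)/j$ is non-increasing. So $\tilde\gamma(z)/z$ is non-increasing, and $\tilde\gamma$ is continuous on $(0,\infty)$.

Apply Lemma 1 to two nearly optimal sets of $O(\lambda^{-p})$ centers, with $\nu=\mu$ and $w_j=\mathbb 1\{d_{C_j}\le\lambda\}$. It uses $o(\lambda^{-p})$ additional centers, and $(1-d_C^2/\lambda^2)_+\ge w(1-d_C^2/\lambda^2)$. Hence $\tilde\gamma$ is concave.

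Lemma 4 with $\varepsilon=\eta=0$ gives $\max_j\{\Gamma_\lambda(j)-\zeta\lambda^pj\}\to H(\zeta)$. This implies $H(\zeta)\ge\tilde\gamma(z)-\zeta z$ for every $z>0$. The maximizers satisfy $\lambda^pj\le1/\zeta$. If $z_0$ is a limit point of these values, then $H(\zeta)\le\tilde\gamma(z)-\zeta z_0$ for every $z>z_0$. Therefore

$$H(\zeta)=\sup_{z>0}\{\tilde\gamma(z)-\zeta z\}.$$

Since $\tilde\gamma$ is concave and non-decreasing, conjugate duality gives $\tilde\gamma=\gamma$. The limit is thus independent of the subsequence. Monotonicity and continuity let us replace $\lfloor z/\lambda^p\rfloor$ by $k$. $\square$

*Proof of Proposition 1.* Let $k\lambda^p=z$ and $k\to\infty$. For constant $b>0$, Lemma 5 gives

$$\sup_{|C|\le k}\int(b-d_C^2/\lambda^2)_+\,d\mu=b\,\Gamma_{\lambda\sqrt b}(k)\to F_z(b):=b\,\gamma(zb^{p/2}).\tag{12}$$

The left side is convex and $1$-Lipschitz in $b$, and hence so is $F_z$. Comparing its one-sided derivatives at $b=1$ gives $\gamma'_-(z)\le\gamma'_+(z)$. Concavity of $\gamma$ gives the reverse inequality. Thus $\gamma$ is differentiable and, being concave, continuously differentiable.

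Now $F_z'(b)=\psi(zb^{p/2})$, so $\psi$ is continuous, non-decreasing and at most $1$. Both terms of $\psi(z)/z=\gamma(z)/z+\frac p2\gamma'(z)$ are non-increasing. Also $\gamma\le\psi\le(1+\frac p2)\gamma$.

The integrand defining $\Gamma_\lambda(k)$ is supported on a set of volume at most $\omega z$. Absolute continuity of $\mu$ therefore gives $\gamma(0+)=0$. By Lemmas 2 and 5, $\sup\gamma=H(0+)=1$. These facts give the two limits of $\psi$.

Finally, fix $z$ and choose $\delta\in(0,1)$ so that every set of volume at most $\omega z\delta^p$ has probability at most $\frac12$. Then $\mu(d_C>\delta\lambda)\ge\frac12$ whenever $|C|\le k$, so $\gamma(z)\le1-\delta^2/2$. A concave non-decreasing function that never attains its supremum has positive derivative. Hence $\gamma'>0$, and consequently $\gamma>0$. $\square$

## A.5 Proof of Theorem 2

Let $\mu_n$ be the empirical measure. The next lemma is the usual argument for consistency of histograms [6].

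**Lemma 6.** *Assume (5) and fix a Borel set $A$. Almost surely, $\int_Ag\,d(\mu_n-\mu)\to0$ uniformly over functions $g$ with $|g|\le1$ and Lipschitz constant at most $k^{1/p}$.*

*Proof.* Partition space into cubes $Q$ of side $h=(kn)^{-1/(2p)}$. The absolute value of the integral is at most $2\sqrt p\,k^{1/p}h+S_n$, where

$$S_n=\sum_Q|(\mu_n-\mu)(Q\cap A)|.$$

The first term tends to zero. A fixed ball meets $N=O(\sqrt{kn})=o(n)$ cubes, and these contribute at most $\sqrt{N/n}$ to $\mathbb ES_n$ by the Cauchy–Schwarz inequality. The other cubes contribute at most twice the mass outside the ball. Hence $\mathbb ES_n\to0$.

Changing one sample changes $S_n$ by at most $2/n$. The bounded differences inequality gives $\mathbb P(S_n>\mathbb ES_n+\delta)\le e^{-n\delta^2/2}$, and the Borel–Cantelli lemma applies. $\square$

*Proof of Theorem 2.* Work on the event of Lemma 6 for $A=\mathbb R^p$. Fix $z$, let $\lambda=(z/k)^{1/p}$, and define

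$$J_n=1-\frac{R_\lambda(C_n,I_n)}{n\lambda^2}=\frac1n\sum_{i\in I_n}\big(1-d_{C_n}(x_i)^2/\lambda^2\big).$$

The function $(b-d_C^2/\lambda^2)_+$ is bounded by $b$ and is $2\sqrt b/\lambda$-Lipschitz. So (12) also holds with $\mu_n$ in place of $\mu$. Taking $b=1$ shows that $R_k(\lambda)/(n\lambda^2)\to1-\gamma(z)>0$. Thus every sequence with $|C_n|\le k$ satisfies

$$\limsup J_n\le\gamma(z),\tag{13}$$

and it is $z$-optimal exactly when $J_n\to\gamma(z)$.

**1.** For $|\varepsilon|\le\frac12$,

$$J_n+\varepsilon|I_n|/n\le\int(1+\varepsilon-d_{C_n}^2/\lambda^2)_+\,d\mu_n\le F_z(1+\varepsilon)+o(1).$$

For a $z$-optimal sequence, subtract $\gamma(z)=F_z(1)$, let $n\to\infty$, and then let $\varepsilon\to0$ from each side. This gives $|I_n|/n\to F_z'(1)=\psi(z)$.

Suppose that $(C,I)$ and $(C',I')$ solve (RKM) for $\lambda<\lambda'$. Adding their optimality inequalities gives $|I|\le|I'|$. Since $\psi$ increases continuously from $0$ to $1$, we can bracket every $k\lambda^p$ using a finite set of points at which consecutive values of $\psi$ are arbitrarily close. This proves uniform convergence.

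**2.** Let $z'>z$, so that $\psi(z')>a$. A solution of (RKM) for $\lambda'=(z'/k)^{1/p}$ eventually has at least $r_n$ inliers. Their total squared distance is $n\lambda'^2(\psi(z')-\gamma(z')+o(1))$, which is therefore an upper bound for $V_k(r_n)$. Letting $z'\downarrow z$ gives

$$\limsup\frac{V_k(r_n)}{n\lambda^2}\le a-\gamma(z).$$

For solutions of (TKM), we have $J_n=r_n/n-V_k(r_n)/(n\lambda^2)$. With (13), this shows that $J_n\to\gamma(z)$. Hence these solutions are $z$-optimal, and

$$\frac{V_k(r_n)}{n\lambda^2}\to\psi(z)-\gamma(z)=\tfrac p2z\gamma'(z).$$

This is (7). $\square$

## A.6 Proof of Proposition 2

*Proof.* Since $(1+p/2)\kappa=\omega$, differentiating (3) from the left gives

$$\partial_b^-G(b,u)=\rho_p(\kappa b^{1+p/2}/u).\tag{14}$$

By Lemma 2, $\rho_p$ is therefore non-decreasing with values in $[0,1]$. Convexity of $G$ makes $\sigma_p$ non-decreasing. Both functions vanish on $[0,1]$ because $G=0$ on $[\kappa,\infty)$.

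Below, $C$ is a maximizer for $W_L(1,u)$ contained in $[0,L]^p$. One exists by compactness, since centers can be projected onto the cube and only sets with $|C|\le L^p/u$ matter.

**1. The jump.** A densest packing gives

$$G(u)\ge(\kappa-u)_+\,\Delta_p/\omega.\tag{15}$$

For the converse, put $\varphi(x)=(1-\|x\|^2)_+$ and fix $\delta\in(0,1)$. Suppose that two centers $c,c'\in C$ satisfy $\|c-c'\|\le2(1-\delta)$. Deleting $c$ lowers the integral by at most

$$\int\big(\varphi(x-c)-\varphi(x-c')\big)_+dx=\kappa-\int\min\{\varphi(x-c),\varphi(x-c')\}\,dx\le\kappa-\eta(\delta).$$

Here $\eta(\delta)>0$, as one sees by integrating over the ball of radius $\delta/2$ about their midpoint. For $u>\kappa-\eta(\delta)$, this contradicts optimality.

For such $u<\kappa$, the balls of radius $1-\delta$ about $C$ are therefore disjoint. Since $W_L(1,u)\le(\kappa-u)|C|$, we obtain

$$G(u)\le(\kappa-u)\frac{\Delta_p}{\omega(1-\delta)^p}.$$

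Together with (15), this shows that the left derivative of $G$ at $\kappa$ is $-\Delta_p/\omega$. By convexity, $G'(u)$ tends to this value as $u\uparrow\kappa$. Hence $\sigma_p(1+)=\rho_p(1+)=\Delta_p$.

**2. Saturation.** Suppose that $d_C(x)\ge1$ for some $x\in[\frac12,L-\frac12]^p$. Adding $x$ as a center raises the integral by at least

$$\int_{\|y\|\le1/2}\big((1-\|y\|)^2-\|y\|^2\big)\,dy=\frac{\omega}{2^p(p+1)}=:u_0.$$

For $u<u_0$, optimality therefore forces $d_C<1$ throughout this smaller cube. Using the same $C$ with $b>1$ gives $G(b,u)\ge G(u)+b-1$, and the Lipschitz bound makes this an equality. By (14), $\rho_p(y)=1$ for $y>\kappa/u_0$. Finally, $\kappa/u_0=2^{p+1}(p+1)/(p+2)<2^{p+1}$. $\square$

## A.7 Proof of Theorem 3

*Proof.* Put $\zeta=\gamma'(z)=\kappa t$ and $\lambda=(z/k)^{1/p}$. By Lemma 5 and concavity, $H(\zeta)=\gamma(z)-\zeta z$. For a dyadic cube $B$, write

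$$a_n=\tfrac1n|\{i\in I_n:x_i\in A\}|,\qquad m_n=\lambda^p|C_n\cap B|.$$

Take $b$ and $u$ as in Lemma 4. Since $J_n\to\gamma(z)$ and $\lambda^p|C_n|\le z$,

$$\frac1n\sum_{i\in I_n}\Big(b(x_i)-\frac{d_{C_n}(x_i)^2}{\lambda^2}\Big)-\lambda^p\sum_{c\in C_n}u(c)\ge H(\zeta)+\varepsilon a_n-\eta\zeta m_n-o(1).$$

Bound the left side using Lemma 6 for $A$ and its complement, followed by Lemma 4. This yields

$$\limsup_n\,(\varepsilon a_n-\eta\zeta m_n)\le\int f\,\big[G(b,u/f)-G(\zeta/f)\big]\,dx.\tag{16}$$

The convex function $G$ has at most countably many corners. By the assumption on level sets, it is differentiable at $\zeta/f(x)$ for $\mu$-almost every $x$. Also, $G$ is $1$-Lipschitz in $b$, and convexity gives $|vG'(v)|\le G(0+)-G(v)\le1$. Dominated convergence therefore lets us differentiate the right side of (16) in $\varepsilon$ or in $\eta$ at zero.

Set $\eta=0$ and let $\varepsilon\to0$ from both sides. By (14),

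$$a_n\to\int_A\rho_p(f/t)f\,dx.$$

Set $\varepsilon=0$ and let $\eta\to0$ from both sides. This gives

$$m_n\to\frac1\omega\int_B\sigma_p(f/t)\,dx.$$

The same domination shows that $H$ is differentiable at $\zeta$. Since $\zeta$ attains the infimum in (6), we have $z=-H'(\zeta)=\omega^{-1}\int\sigma_p(f/t)\,dx$. Thus $\sigma_p(f/t)/(\omega z)$ is a probability density. The measures $\frac1k\sum_{c\in C_n}\delta_c$ have mass at most one and converge to it on every dyadic cube, which implies weak convergence. $\square$

## A.8 Proofs of Corollaries 1 and 2

*Proof of Corollary 1.* Write $\rho=\rho_p(f/t)$. By Theorem 3 and the law of large numbers, the fraction of indices on which $I_n$ and $\{i:x_i\in S\}$ disagree converges to

$$\int_S(1-\rho)f+\int_{S^c}\rho f\ \ge\ \int\min\{\rho,1-\rho\}f.$$

For $p=1$, we have $\Delta_1=1$, so $\rho=\mathbb 1\{f>t\}$. The left side then vanishes for $S=\{f>t\}$.

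For $p\ge2$, we have $0<\Delta_p<1$, so $0<\rho_p<1$ on some interval $(1,1+\delta)$. Since $\int\rho f=\psi(z)>0$, we have $\sup f>t$, while $\inf f=0$. By continuity, $\{t<f<(1+\delta)t\}$ is a nonempty open set. The right side is therefore positive. $\square$

*Proof of Corollary 2.* Here $H=G$. Taking $\zeta=\kappa$ in (6) gives $\gamma(z)\le\kappa z$. By (15), equality holds for $z\le\Delta_p/\omega$. For larger $z$ the inequality is strict, because the left derivative of $G$ at $\kappa$ is $-\Delta_p/\omega$.

Let $\Lambda(a)$ denote the limit in (7), and put $z=a/\omega$. If $a\le\Delta_p$, then $\gamma'(z)=\kappa$ and $\psi(z)=a$. On any interval where $\psi=a$, the function $z^{2/p}(a-\gamma(z))$ has derivative zero. We may therefore evaluate (7) at the root $a/\omega$, which gives

$$\Lambda(a)=z^{2/p}(a-\kappa z)=\frac p{p+2}\,\omega^{-2/p}a^{1+2/p}.$$

If $a>\Delta_p$, apply (13) with the same choice $z=a/\omega$ to solutions of (TKM). This gives $\Lambda(a)\ge z^{2/p}(a-\gamma(z))>z^{2/p}(a-\kappa z)$. $\square$
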